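# A multiscale double projection method with logarithmically many fluctuations for variational inequalities without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the last step of the double projection method of Ye and He for variational inequalities in $\mathbb R^n$. Assume, as they do, only that the operator is continuous and that the dual variational inequality is solvable. Then the iterates converge to a solution, and they split into $O(\log(1/\delta))$ runs of consecutive terms, each of diameter at most $\delta$. In particular, the step lengths decay geometrically once sorted. The bound is polynomial in $n$ and independent of the modulus of continuity. The original method can need nearly $1/\delta$ runs. If the operator is also Hölder continuous on bounded sets, only $O(\log(1/\varepsilon))$ terms of the entire sequence have residual above $\varepsilon$. For deterministic methods these logarithmic orders are best possible, and already in the plane the distance to the solution admits no uniform rate.

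**Key words:** Variational inequality, Minty condition, double projection method, fluctuation bound, nested convex bodies.

**AMS subject classifications.** 90C33; 90C25; 90C60

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality VI$(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in C.$$

We write $S$ for its solution set and

$$S_D:=\{x\in C:\langle F(y),y-x\rangle\ge0\ \text{ for all }y\in C\}$$

for the solution set of the dual, or Minty, problem. The set $S_D$ is closed and convex, and $S_D\subset S$. The condition $S_D\neq\emptyset$ holds for solvable pseudomonotone problems and for quasimonotone problems with a nontrivial solution [1].

Two kinds of results are known under this condition. The first concerns convergence. Konnov [2] obtained a subsequence converging to a solution. Ye and He [1, Theorem 3.1] obtained convergence of the whole sequence. They generate half-spaces in the manner of Solodov and Svaiter [3], keep all of them, and project the current iterate onto their intersection with $C$. Variants and extensions appear in [4, 5, 6]. The linear rate in [6] requires an error bound.

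The second kind concerns complexity. For Lipschitz $F$ and compact $C$, Anagnostides, Farina, Sandholm and Zhang [7] find an $\varepsilon$-solution in time polynomial in $n$ and $\log(1/\varepsilon)$ by an ellipsoid method. Soleymani, Farina and Jaillet [8] treat set-valued operators with $O(n\log(1/\varepsilon))$ calls to a resolvent oracle. These results provide one approximate solution for a prescribed tolerance, rather than a sequence converging to an exact solution.

We seek one sequence that converges and has logarithmic complexity. A uniform rate for its distance to the limit is impossible (Example 4.2). In such situations it is customary to count fluctuations instead [9]. For a sequence $w=\{w^k\}$, call a set of consecutive indices a *$\delta$-block* if $\|w^k-w^l\|\le\delta$ for all $k,l$ in it. Put

$$N_w(\delta):=\text{the least number of $\delta$-blocks that partition the index set.}$$

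A sequence converges exactly when $N_w(\delta)<\infty$ for every $\delta>0$. An R-linearly convergent sequence has $N_w(\delta)=O(\log(1/\delta))$.

The method of [1] projects greedily onto nested convex sets, so its path has finite length (see [11, Theorem 1.3]). Its iterates $x=\{x^k\}$ therefore satisfy $N_x(\delta)=O(1/\delta)$. The exponent cannot be lowered, even for monotone polynomials on an interval (Example 4.1).

Our method keeps the first projection, the line search and the half-spaces of [1], and changes the second projection. Suppose for simplicity that a bound $R\ge\operatorname{dist}(x^0,S_D)$ is known. The method does not need one, and Theorem 3.1 includes the logarithmic cost of guessing it. For $n\ge2$, the version based on centroids has the following properties.

(a) If $F$ is continuous and $S_D\ne\emptyset$, the iterates converge to a solution and, for $0<\delta\le2R$,
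$$N_x(\delta)=O\big(n^2\log n\,\log(6R/\delta)\big)$$
with an absolute constant.

(b) If $F$ is also Hölder continuous on bounded subsets of $C$, only $O(n^2\log n\,\log(1/\varepsilon))$ iterates have natural residual above $\varepsilon$, as $\varepsilon\to0$.

(c) For a larger value of one parameter, (a) and (b) hold with $n^3\log^2n$ in place of $n^2\log n$. Under the assumptions of (b), the residual then reaches $\varepsilon$ within $O(n\log(1/\varepsilon))$ iterations.

For deterministic methods, the logarithmic orders in (a) and (b) and the order $n\log(1/\varepsilon)$ in (c) are optimal (Example 4.3). Centroids are expensive, so we also give a version that uses only projections and explicit ellipsoid updates, at the price of higher powers of $n$. We know of no earlier bound of type (a) or (b) under these assumptions.

The main tool is a rule for selecting points from nested convex sets (Theorem 2.1). The closest work is on chasing nested convex bodies [10, 11, 12, 13], which has been applied to convex minimization in [14]. That work bounds the total movement, which gives only $N_w(\delta)=O(1/\delta)$. Simply following centroids or ellipsoid centers does not even bound the movement [10].

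We borrow three ideas. From Argue, Bubeck, Cohen, Gupta and Lee [11] we take the idea of freezing a coarse position while a finer problem is solved, although their recursion is on dimension and ours is on scale. Radius doubling comes from [10, 11]. Volumes of thickened sets were used as potentials in [15, 16]. The new ingredient is Lemma 2.4: when a coarse center moves, the progress lost at a finer level is bounded independently of the ratio of the two scales.

Section 2 describes the algorithm and proves the selection theorem. Section 3 contains the convergence analysis. Section 4 gives examples that show in what sense the results are sharp.

## 2. Algorithm and preliminary results

Let $B$ be the closed Euclidean unit ball and $B(c,t):=c+tB$. A *convex body* is a compact convex set with nonempty interior. We write $P_K$ for the projection onto a closed convex set $K$, and $r(x):=x-P_C(x-F(x))$ for the natural residual.

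**Algorithm 2.1.** Choose $x^0\in C$, $\sigma,\gamma\in(0,1)$ and $R_0>0$. Put $R=R_0$ and $k=0$, and start Procedure 2.2 below on the ball $B(x^0,R)$.

*Step 1.* If $r(x^k)=0$, stop.

*Step 2.* Put $y^k=x^k-\eta_kr(x^k)$, where $\eta_k$ is the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$\langle F(x^k)-F(x^k-\eta r(x^k)),r(x^k)\rangle\le\sigma\|r(x^k)\|^2.\tag{1}$$

*Step 3.* Put $H_k=\{v:\langle F(y^k),v-y^k\rangle\le0\}$ and $C_k=C\cap H_0\cap\dots\cap H_k$. If $C_k\cap B(x^0,R)$ is empty, double $R$ until it is not, and start Procedure 2.2 anew on $B(x^0,R)$. Call the procedure with the set $C_k\cap B(x^0,R)$, and let $x^{k+1}$ be its output. Increase $k$ by one and go to Step 1.

If the algorithm stops at $x^k$, we put $x^l=x^k$ for $l>k$. Steps 1 and 2 are those of [1], and Step 2 terminates because $F$ is continuous. In [1] the next iterate is $P_{C_k}(x^k)$.

The procedure runs several copies of the following device.

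**Definition 2.1.** Let $d\ge1$ and $0<\theta\le1/3$. A *centering rule* with constants $(d,\theta)$ maintains a pair $(c,v)\in\mathbb R^n\times(0,\infty)$. It is started on a ball, with $c$ the center and $v$ the volume. It then receives a decreasing sequence of convex bodies inside that ball. After receiving $A$, it holds a pair such that

- **(C1)** $\operatorname{vol}A\le v\le\theta^{-n}\operatorname{vol}A$;
- **(C2)** $c\in(1-\theta)A+\theta z$ for every $z\in A$, and in particular $c\in A$;
- **(C3)** either the pair is unchanged, or $v$ has been multiplied by a factor at most $e^{-n/d}$.

Lemma 2.2 gives two such rules. Fix a rule and a parameter $q\ge1$, and put

$$\Lambda:=6d\ln(1/\theta)>6,\qquad \ell_0:=0,\qquad \ell_j:=\Lambda^{j-1}\ln\Lambda\quad(j\ge1).$$

**Procedure 2.2.** The procedure is started on a ball $K_0=B(c_0,R)$, and its calls are numbered $k=1,2,\dots$. Let $\hat k$ be the largest power of two not exceeding $k$. Put $J(0):=0$ and

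$$t_j:=\tfrac R2e^{-\ell_j},\qquad J(k):=\max\{j\ge0:qd\ell_j\le\hat k\},\qquad\tau(k):=t_{J(k)}e^{-\hat k/(4d)}.$$

Call $k$ receives a nonempty compact convex set $K_k\subset K_{k-1}$. Put $J=J(k)$ and $D_0=K_k$. Put $s_j=t_j$ for $1\le j\le J$ and $s_{J+1}=\tau(k)$. Each *level* $j$ has its own copy of the centering rule. For $j=1,\dots,J+1$ in turn, do the following.

(i) Start the copy afresh on $B(c_{j-1},3t_{j-1})$ in either of two cases: a level $i<j$ has changed its pair in this call; or $k$ is a power of two (including $k=1$) and $j>J(k-1)$.

(ii) Give the copy the body $A_j:=D_{j-1}+s_jB$, and let $(c_j,v_j)$ be the resulting pair.

(iii) If $j\le J$, put $D_j:=D_{j-1}\cap B(c_j,2t_j)$.

The output is $p^k:=P_{D_J}(c_{J+1})$.

The procedure is well defined. By (C2), $\operatorname{dist}(c_j,D_{j-1})\le s_j$, so every $D_j$ is nonempty. Since $D_{j-1}\subset B(c_{j-1},2t_{j-1})$ and $s_j\le t_{j-1}$, we have $A_j\subset B(c_{j-1},3t_{j-1})$. If level $j$ is not started afresh, then $c_0,\dots,c_{j-1}$ and $s_j$ are as in the preceding call, so $A_j$ is contained in its predecessor. After every call,

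$$p^k\in K_k,\qquad\|p^k-c_{J+1}\|\le\tau(k),\qquad p^k\in B(c_j,2t_j)\quad(0\le j\le J).\tag{2}$$

The first lemma collects facts from [1, Lemmas 2.2, 2.3 and 2.8]. They do not depend on how $x^k\in C$ was chosen.

**Lemma 2.1.** For $x\in C$ we have $\langle F(x),r(x)\rangle\ge\|r(x)\|^2$, and $r(x)=0$ if and only if $x\in S$. Moreover, $S_D\subset C_k$ and

$$\langle F(y^k),x^k-y^k\rangle\ge(1-\sigma)\eta_k\|r(x^k)\|^2.\tag{3}$$

In particular, the doubling in Step 3 terminates when $S_D\ne\emptyset$.

**Lemma 2.2.** There are centering rules with the following constants:

(a) the *centroid rule*, with $d=5n$ and $\theta=1/(5n)$;

(b) the *ellipsoid rule*, with $d=24n^2$ and $\theta=1/(3n^{3/2})$.

*Proof.* (a) On receiving $A$, keep the pair if $\operatorname{vol}A>\frac45v$. Otherwise replace it by the centroid and the volume of $A$. Then (C1) is clear, and (C3) holds because $\frac45<e^{-1/5}$.

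The pair always consists of the centroid and the volume of a convex body containing $A$. By Grünbaum's theorem [17], a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Let $z\in A$ and $A':=(1-\theta)A+\theta z\subset A$. If $c\notin A'$, separation gives $\operatorname{vol}A'\le(1-1/e)v$. But

$$\operatorname{vol}A'\ge(1-n\theta)\operatorname{vol}A\ge\tfrac{16}{25}v>(1-1/e)v.$$

This proves (C2).

(b) This is the classical shallow-cut method [18]. Maintain an ellipsoid $c+GB\supset A$ of volume $v$, initially the starting ball. Test whether the $2n$ points $c\pm\frac1{2n}Ge_i$ belong to $A$, where $e_1,\dots,e_n$ is the standard basis.

If one of them does not, separate it from $A$. In affine coordinates $\xi$ in which the ellipsoid is $B$, and after a rotation, this gives $A\subset\{\xi\in B:\xi_1\le\frac1{2n}\}$. With $\mu=1/(3n)$, the body $A$ therefore lies in the ellipsoid

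$$\|\xi\|^2+\mu(\xi_1+1)\big(\xi_1-\tfrac1{2n}\big)\le1.$$

Completing the square shows that its volume is $\rho^{n/2}(1+\mu)^{-1/2}$ times the old one, where $\rho\le1+\frac\mu{2n}+\frac{\mu^2}4$. The logarithm of this ratio is at most

$$\frac\mu4+\frac{n\mu^2}8-\frac\mu2+\frac{\mu^2}4\le-\frac1{24n}.$$

Replace the ellipsoid and repeat the test. The loop ends because $\operatorname{vol}A>0$, and (C3) holds.

At the end, $A$ contains the convex hull of the test points, and hence $c+\frac1{2n^{3/2}}GB$. This gives (C1). Since $\frac\theta{1-\theta}\le\frac1{2n^{3/2}}$, it also gives $c+\frac\theta{1-\theta}(c-z)\in A$ for $z\in A$, which is (C2). □

The next lemma says that passing from $D_{j-1}$ to $D_j$ preserves a scaled copy of every small subset, wherever that subset lies.

**Lemma 2.3.** Consider the state after any call, and let $1\le j\le J$. If $Z\subset D_{j-1}$ is nonempty and $\operatorname{diam}Z\le4t_j$, then $D_j$ contains a translate of $\theta Z$.

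*Proof.* Fix $z\in Z\subset A_j$. By (C2) there are $y\in D_{j-1}$ and $b\in B$ with $c_j=(1-\theta)(y+t_jb)+\theta z$. The set $(1-\theta)y+\theta Z$ lies in $D_{j-1}$ by convexity. For $z'\in Z$,

$$\|(1-\theta)y+\theta z'-c_j\|\le(1-\theta)t_j+\theta\|z'-z\|\le(1+3\theta)t_j\le2t_j.$$

So this set lies in $D_j$. □

A call $k\ge2$ is *active* if some level $i\le J(k-1)$ changes its pair. The least such $i$ is its *rank*. Otherwise the call is *quiet*, and its rank is $J(k-1)+1$. In both cases, a call of rank $i$ leaves $c_0,\dots,c_{i-1}$ unchanged and replaces $D_{i-1}$ by a subset.

We measure progress at level $j$ by

$$u_j:=\frac dn\ln\frac{v_j}{\operatorname{vol}(s_jB)}.$$

The body $A_j$ contains a ball of radius $s_j$, and $v_j$ never exceeds the volume of the starting ball. Hence

$$0\le u_j\le d\ln(3t_{j-1}/s_j).\tag{4}$$

**Lemma 2.4.** In an active call of rank $i$, the number $u_i$ decreases by at least $1$. Let $j>i$ be a level that is present, with the same $s_j$, in this call and the preceding one. Then $u_j$ increases by at most $(j-i+1)\Lambda/6$.

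*Proof.* Level $i$ is not started afresh, so the first assertion is (C3).

Use primes for the state after the call, and no primes for the state before it. The set $D'_{j-1}$ lies in $D'_{i-1}\subset D_{i-1}$. Its diameter is at most $4t_{j-1}$, and hence at most $4t_l$ for $i\le l\le j-1$. Apply Lemma 2.3 to the old state, successively at the levels $i,\dots,j-1$. It shows that $D_{j-1}$ contains a translate of $\theta^{j-i}D'_{j-1}$. Thus $A_j=D_{j-1}+s_jB$ contains a translate of $\theta^{j-i}A'_j$. By (C1),

$$v'_j\le\theta^{-n}\operatorname{vol}A'_j\le\theta^{-n(j-i+1)}\operatorname{vol}A_j\le\theta^{-n(j-i+1)}v_j.$$

Take logarithms and use $d\ln(1/\theta)=\Lambda/6$. □

**Lemma 2.5.** The total number $a_j$ of active calls of rank $j$ is at most $4d\ell_j$.

*Proof.* Since $\Lambda\ge6$, we have $\sum_{l\ge1}(l+1)\Lambda^{-l}\le3/\Lambda$. Therefore

$$\frac\Lambda6\sum_{1\le i<j}(j-i+1)\,4d\ell_i\le2d\ell_j\qquad(j\ge1).\tag{5}$$

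We argue by induction on $j$. After the first call with $J(k)\ge j$, (4) gives $u_j\le d(\ln3+\ell_j)\le2d\ell_j$. All active calls of rank $j$ come later. From then on $s_j=t_j$, and $u_j$ changes only in active calls of rank at most $j$. Since $u_j$ stays nonnegative, Lemma 2.4, the induction hypothesis and (5) give

$$a_j\le2d\ell_j+\frac\Lambda6\sum_{1\le i<j}(j-i+1)a_i\le4d\ell_j.\qquad\square$$

**Theorem 2.1.** Let $B(c_0,R)\supset K_1\supset K_2\supset\cdots$ be nonempty compact convex sets. The outputs $p^k\in K_k$ of Procedure 2.2 have the following properties.

(a) $N_p(\delta)\le8qd\Lambda\ln(6R/\delta)$ for $0<\delta\le2R$.

(b) $\sum_{k\ge2}\|p^k-p^{k-1}\|\le27qdR\ln\Lambda$.

(c) If $q\ge12\Lambda$ and $\delta>0$, then $\operatorname{dist}(p^{k-1},K_k)\le\delta$ for some $k$ with $2\le k<20d\max\{1,\ln(R/\delta)\}$.

*Proof.* A quiet call $k$ of rank $i$ has $J(k-1)<i$, so $k-1<2qd\ell_i$. Together with Lemma 2.5, this shows that at most $6qd\ell_i$ calls have rank $i$.

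(a) The case $\delta=2R$ is trivial. For $\delta<2R$, let $I\ge1$ be the least index with $4t_I\le\delta$. Then

$$\ell_I\le\Lambda\ln(6R/\delta).$$

For $I=1$ this holds because $\ell_1=\ln\Lambda$. For $I\ge2$ it follows from $\ell_I=\Lambda\ell_{I-1}$ and $2Re^{-\ell_{I-1}}>\delta$.

Begin a new block at $k=1$ and at every call of rank at most $I$. In any other call, $J(k-1)\ge I$ and $c_I$ is unchanged. By (2), the outputs in one block lie in one ball of radius $2t_I$, so every block is a $\delta$-block. The number of blocks is at most

$$1+6qd\sum_{i=1}^I\ell_i\le1+\tfrac{36}5qd\ell_I\le8qd\Lambda\ln(6R/\delta).$$

(b) By (2), a call of rank $i$ moves the output by at most $4t_{i-1}=2Re^{-\ell_{i-1}}$. For $i\ge2$ we have $\Lambda^{i-2}\ge2i-3$, and so

$$\ell_ie^{-\ell_{i-1}}=\Lambda^{i-1-\Lambda^{i-2}}\ln\Lambda\le\Lambda^{-(i-2)}\ln\Lambda.$$

The total movement is therefore at most $12qdR(1+\frac65)\ln\Lambda$.

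(c) Put $T=20d\max\{1,\ln(R/\delta)\}$, and let $b$ be a power of two with $T/4\le b<T/2$. The calls $b,\dots,2b-1$ share the same $J$ and $\tau$, and $2\tau\le Re^{-b/(4d)}\le\delta$. Suppose that $\operatorname{dist}(p^{k-1},K_k)>\delta$ for $b<k\le2b-1$.

Consider a quiet call in this range. By (2), the old center $c_{J+1}$ is at distance more than $\tau$ from $K_k$, so it lies outside the new body $A_{J+1}$. Level $J+1$ is not started afresh. By (C2) and (C3), $u_{J+1}$ decreases by at least $1$.

After call $b$, (4) gives $u_{J+1}\le d\ln3+b/4$. Applying Lemma 2.4 to the active calls, we obtain

$$b-1\le d\ln3+\frac b4+\sum_{i=1}^Ja_i+\frac\Lambda6\sum_{i=1}^J(J+2-i)a_i.$$

The last two terms vanish if $J=0$. Otherwise, by Lemma 2.5, (5) and the definition of $J$, their sum is at most

$$\tfrac{24}5d\ell_J+2d\ell_{J+1}\le3\Lambda d\ell_J\le3\Lambda b/q\le b/4.$$

Hence $b\le2+2d\ln3<5d$. This contradicts $b\ge T/4\ge5d$. □

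The procedure is deterministic and $p^k$ depends only on $K_1,\dots,K_k$. The theorem therefore applies when each set is chosen in response to earlier outputs. It also applies to finitely many calls, by repeating the last set.

## 3. Convergence analysis

Assume $S_D\ne\emptyset$. Let $E$ be the least positive integer such that

$$\bar R:=2^{E-1}R_0\ge\operatorname{dist}(x^0,S_D),$$

and put $\kappa:=9Eqd\Lambda$. Thus $\bar R\le\max\{R_0,2\operatorname{dist}(x^0,S_D)\}$, and $E=1$ if $R_0\ge\operatorname{dist}(x^0,S_D)$.

The residual estimates need some further notation. Let $M_0$ be the maximum of $\|F\|$ on $C\cap B(x^0,\bar R)$. Put $X:=C\cap B(x^0,\bar R+M_0)$, and let $M>0$ bound $\|F\|$ on $X$. For $\varepsilon>0$, uniform continuity gives $\omega(\varepsilon)\in(0,\varepsilon]$ such that

$$x,y\in X,\quad\|x-y\|\le\omega(\varepsilon)\quad\Longrightarrow\quad\|F(x)-F(y)\|\le\sigma\varepsilon.$$

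Put

$$\Delta(\varepsilon):=\min\{\bar R,\ (1-\sigma)\gamma\,\varepsilon\,\omega(\varepsilon)/M\}.$$

The algorithm uses none of these quantities.

**Theorem 3.1.** Let $F$ be continuous and $S_D\neq\emptyset$. Then the sequence $\{x^k\}$ of Algorithm 2.1 converges to a solution of VI$(F,C)$, and the following hold.

(a) $N_x(\delta)\le\kappa\ln(6\bar R/\delta)$ for $0<\delta\le2\bar R$.

(b) The $i$-th largest of the numbers $\|x^{k+1}-x^k\|$ is at most $6\bar Re^{-i/\kappa}$. Their sum is at most $58qd\bar R\ln\Lambda$.

(c) For every $\varepsilon>0$, at most $\kappa\ln(6\bar R/\Delta(\varepsilon))$ indices $k$ satisfy $\|r(x^k)\|>\varepsilon$.

(d) If $q\ge12\Lambda$, then for every $\varepsilon>0$ there is $k\le1+20Ed\ln(6\bar R/\Delta(\varepsilon))$ with $\|r(x^k)\|\le\varepsilon$.

*Proof.* Every $C_k$ contains $S_D$, which meets $B(x^0,\bar R)$. So $R$ never exceeds $\bar R$. The iterates produced by Step 3 thus fall into at most $E$ consecutive *epochs*, one for each value of $R$ that is used. Each epoch consists of the outputs of one run of Procedure 2.2 on nested sets.

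(a) By Theorem 2.1(a), each epoch splits into at most $8qd\Lambda\ln(6\bar R/\delta)$ $\delta$-blocks. This includes epochs with $2R<\delta$, which form a single block. One more block contains the index $0$. If the algorithm stops, the constant tail joins the last block. This proves (a), and hence $\{x^k\}$ converges to some $\bar x\in C$.

(b) Let $\delta=6\bar Re^{-i/\kappa}$. If $\delta\ge2\bar R$, no step is longer than $\delta$. Otherwise every step longer than $\delta$ joins two different blocks, so by (a) there are at most $i-1$ such steps.

The step that enters an epoch of radius $R$ has length at most $2R$. By Theorem 2.1(b), the epoch contributes at most $29qdR\ln\Lambda$ to the sum, including that step. The radii add up to less than $2\bar R$, which proves (b).

(c) Lemma 2.1 gives $\|r(x^k)\|\le\|F(x^k)\|\le M_0$. Hence all trial points of Step 2 lie in $X$. Suppose $\|r(x^k)\|>\varepsilon$. We claim that

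$$\eta_k\|r(x^k)\|>\gamma\,\omega(\varepsilon).$$

This is clear if $\eta_k=1$. Otherwise (1) fails for $\eta=\eta_k/\gamma$, so

$$\|F(x^k)-F(x^k-\gamma^{-1}\eta_kr(x^k))\|>\sigma\|r(x^k)\|>\sigma\varepsilon,$$

and the claim follows from the choice of $\omega(\varepsilon)$. By (3), $F(y^k)\neq0$ and

$$\operatorname{dist}(x^k,H_k)=\frac{\langle F(y^k),x^k-y^k\rangle}{\|F(y^k)\|}>\Delta(\varepsilon).\tag{6}$$

Since $x^{k+1}\in H_k$, the step from $x^k$ is longer than $\Delta(\varepsilon)$. Now (c) follows from (a). In particular $r(x^k)\to0$. By continuity $r(\bar x)=0$, so $\bar x\in S$.

(d) Put $T=20d\ln(6\bar R/\Delta(\varepsilon))$. Suppose that $x^1,\dots,x^m$ all have residual above $\varepsilon$, and that one epoch contains at least $T$ of them. Apply Theorem 2.1(c) to that epoch with $\delta=\Delta(\varepsilon)$. It yields one of these iterates, say $x^k$, with

$$\operatorname{dist}(x^k,C_k\cap B(x^0,R))\le\Delta(\varepsilon).$$

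Since $C_k\subset H_k$, this contradicts (6). Thus every epoch contains fewer than $T$ of them, and $m<ET$. □

**Corollary 3.1.** Let $S_D\ne\emptyset$, and let $F$ be Hölder continuous with exponent $\nu\in(0,1]$ on bounded subsets of $C$. Then there is a constant $\beta$ such that

$$\#\{k:\|r(x^k)\|>\varepsilon\}\le\kappa\Big(\frac{1+\nu}\nu\ln\frac1\varepsilon+\beta\Big)\qquad(0<\varepsilon\le1).$$

If $q\ge12\Lambda$, then also

$$\min_{i\le k}\|r(x^i)\|=O\Big(\exp\Big(-\frac{\nu k}{20(1+\nu)Ed}\Big)\Big).$$

*Proof.* Let $L>0$ be a Hölder constant on $X$, and take $\omega(\varepsilon)=\min\{\varepsilon,(\sigma\varepsilon/L)^{1/\nu}\}$. For $\varepsilon\le1$ we get

$$\ln\frac{6\bar R}{\Delta(\varepsilon)}\le\frac{1+\nu}\nu\ln\frac1\varepsilon+\beta,$$

where $\beta$ depends only on $\bar R,M,L,\nu,\sigma,\gamma$. Apply Theorem 3.1(c) and (d). □

**Remark 3.1.** For $E=1$ and $n\ge2$, the bounds have the following orders. The last column is the coefficient of $\ln(6\bar R/\Delta(\varepsilon))$ in the bound on the first index with residual at most $\varepsilon$.

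| Rule | $q$ | $\kappa$ | Path length$/\bar R$ | First small residual |
|---|---|---|---|---|
| centroid | $1$ | $n^2\log n$ | $n\log n$ | $n^2\log n$ |
| centroid | $12\Lambda$ | $n^3\log^2n$ | $n^2\log^2n$ | $n$ |
| ellipsoid | $1$ | $n^4\log n$ | $n^2\log n$ | $n^4\log n$ |
| ellipsoid | $12\Lambda$ | $n^6\log^2n$ | $n^4\log^2n$ | $n^2$ |

**Remark 3.2.** Step 3 needs no new values of $F$, but it costs more than the single projection in [1]. With the ellipsoid rule it reduces to projections and linear algebra. Indeed, $w\in D+sB$ if and only if $\|w-P_D(w)\|\le s$, and otherwise $w-P_D(w)$ is a separating normal.

Each ellipsoid update lowers $u_j$ by at least $1$. Summing (4) over the levels shows that call $k$ makes at most $3k+d\ln3$ updates. It therefore uses $O(n(k+n^2))$ projections, each onto the intersection of $K_k$ with $O(\log(k+1))$ balls. As in [1], we assume exact computation and keep all half-spaces.

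**Remark 3.3.** Suppose that $S_D\neq\emptyset$ and that $C$ and the continuous operator $F$ are semialgebraic. The Łojasiewicz inequality [19, Section 2.6] concerns continuous semialgebraic functions $f,g$ on a compact semialgebraic set with $f^{-1}(0)\subset g^{-1}(0)$. It gives $|g|^m\le c|f|$ for some positive integer $m$ and some $c>0$.

Applied to $\|x-y\|$ and $\|F(x)-F(y)\|$, it shows that $F$ is Hölder continuous on $X$, which is all that the proof of Corollary 3.1 uses. Applied to $\|r(x)\|$ and $\operatorname{dist}(x,S)$ on $X$, it then shows that only $O(\log(1/\varepsilon))$ iterates are farther than $\varepsilon$ from $S$. No nondegeneracy of the solutions is needed.

## 4. Examples

The examples are analytic, and we report no numerical tests. The first shows that Theorem 3.1(a) and Corollary 3.1 fail for the original method.

**Example 4.1.** Let $C=[-1,1]$ and $F(x)=x^\alpha$ for an integer $\alpha\ge2$. Then $S_D\neq\emptyset$, and $F$ is monotone for odd $\alpha$. The case $\alpha=2$ is [1, Example 4.2].

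Take $x^0>0$ with $\alpha(x^0)^{\alpha-1}\le\sigma$. The method of [1] always accepts $\eta_k=1$ and gives $x^{k+1}=x^k-(x^k)^\alpha$. Thus $x^k\downarrow0$ and $(x^{k+1})^{1-\alpha}-(x^k)^{1-\alpha}\to\alpha-1$. Consequently

$$|x^{k+1}-x^k|=|r(x^k)|\sim((\alpha-1)k)^{-\alpha/(\alpha-1)}.$$

So that method needs at least a constant times $\delta^{-1+1/\alpha}$ blocks, and the number of its residuals above $\varepsilon$ has order $\varepsilon^{-1+1/\alpha}$. For Algorithm 2.1 both numbers are at most logarithmic.

In the next two examples, a *deterministic method* produces points $w^0,w^1,\ldots\in C$, each determined by the values of $F$ at the earlier points. The arguments adapt the classical resisting-oracle technique [20]. Negative results similar to Example 4.2 are known for fixed points and nonlinear equations [21].

**Example 4.2 (no uniform rate for the iterates).** Let $C=[-1,1]^2$. Fix a deterministic method and $k\ge1$, and put $h=2^{-k}$. For $s\in(-1,1)$ define

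$$F_\pm(x)=\big(\pm(h-|x_2-s|)_+,\ \max\{-h,\min\{h,x_2-s\}\}\big),$$

where $t_+=\max\{t,0\}$. These operators are $\sqrt2$-Lipschitz. The only solution is $x^*=(\mp1,s)$. It belongs to $S_D$, because both coordinate terms of $\langle F_\pm(y),y-x^*\rangle$ are nonnegative on $C$.

Start with the interval $[-1,1]$ and answer $w^0,\dots,w^{k-1}$ as follows. If the second coordinate is at least the midpoint of the current interval, answer $(0,h)$ and keep the left half. Otherwise answer $(0,-h)$ and keep the right half.

The final interval has length $2h$. With $s$ its midpoint, all answers agree with both $F_+$ and $F_-$. The two solutions are at distance $2$, so $\|w^k-x^*\|\ge1$ for one of the two problems.

**Example 4.3 (the logarithmic orders are optimal).** Let $C=[0,1]^n$. Fix an integer $s\ge1$, and put $m=ns$ and $h=3^{-s}$. For every deterministic method we construct $F$, $1$-Lipschitz and bounded by $1$ on $C$, with $S_D\neq\emptyset$, such that

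- $\|r(w^k)\|\ge h^3/(2048mn)$ for all $k<m$;
- either $\{w^k\}$ does not converge to a solution, or $N_w(h/4)>m$.

Let $Q_0=C$. For $i=1,\dots,m$, let $Q_i$ be the lower or the upper third of the box $Q_{i-1}$ in one coordinate, with the coordinates taken cyclically. The two candidates are at distance at least $h$ from each other. Define

$$F(x)=\frac1{2m\sqrt n}\sum_{i=1}^m\Big(\frac h4-\operatorname{dist}(x,Q_{i-1})\Big)_+\big(x-P_{Q_i}(x)\big).$$

On $C$, each summand is $2\sqrt n$-Lipschitz and has norm at most $\sqrt n$. So $F$ has the stated bounds. For $x^*\in Q_m$ we have

$$\langle x-P_{Q_i}(x),x-x^*\rangle\ge\operatorname{dist}(x,Q_i)^2,$$

and hence $Q_m\subset S_D$. If $\operatorname{dist}(x,Q_i)\ge h/4$, then $F(x)$ depends only on $Q_1,\dots,Q_i$.

Let $x\in C$ with $\operatorname{dist}(x,Q_m)\ge h/4$. Using the least $i$ with $\operatorname{dist}(x,Q_i)\ge h/8$, we get

$$\langle F(x),x-x^*\rangle\ge\frac{(h/8)^3}{2m\sqrt n}.$$

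With $z=x-r(x)$, the projection inequality gives

$$\langle F(x),x-x^*\rangle\le\langle F(x),r(x)\rangle+\langle r(x),z-x^*\rangle\le2\sqrt n\,\|r(x)\|.$$

Therefore

$$\|r(x)\|\ge\frac{h^3}{2048mn}\quad\text{whenever }x\in C\text{ and }\operatorname{dist}(x,Q_m)\ge h/4.\tag{7}$$

We now choose the boxes, starting with $k_1=0$. Given $k_i$, choose $Q_i$ at distance at least $h/2$ from $w^{k_i}$. Let $k_{i+1}$ be the first later index with $\|w^{k_{i+1}}-w^{k_i}\|>h/4$. All points before that index are at distance at least $h/4$ from $Q_i$. So $k_{i+1}$ and the points up to it do not depend on the later boxes, and the construction is consistent.

If some $k_{i+1}$ does not exist, choose the remaining boxes arbitrarily. Then (7) holds at every $w^k$, and the sequence cannot converge to a solution. Otherwise the indices $k_1<\dots<k_{m+1}$ lie in different $(h/4)$-blocks, and (7) holds at $w^k$ for all $k<k_{m+1}$, where $k_{m+1}\ge m$. This proves both claims.

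Thus, for $\delta=3^{-s}/4$, a deterministic method that converges to a solution throughout this class needs more than $n\log_3(1/(4\delta))$ blocks on some problem. Also, for fixed $n$ and along a sequence $\varepsilon\to0$, reaching residual $\varepsilon$ takes at least $\frac n4\ln(1/\varepsilon)$ evaluations in the worst case.

These lower bounds count all evaluation points, and Algorithm 2.1 attains their orders in $\delta$ and $\varepsilon$ in that sense too. Take $R_0=\sqrt n$, so that $E=1$. On this class each iteration evaluates $F$ at a bounded number of points, all within $\|r(x^k)\|$ of $x^k$. Start from the $(\delta/3)$-blocks of the iterates, and isolate the evaluation points of every iteration with $\|r(x^k)\|>\delta/3$. By Theorem 3.1(a) and (c), this gives $O(\log(1/\delta))$ $\delta$-blocks for the sequence of evaluation points. With the centroid rule and $q=12\Lambda$, Theorem 3.1(d) gives residual at most $\varepsilon$ after $O(n\log(n/\varepsilon))$ evaluations.

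We have not determined the optimal dependence on $n$ in the number of blocks. The lower bound has order $n$, and our best upper bound has order $n^2\log n$.
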